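# No Choice of Class and Prior Removes the Exponential Loss of Discrete MDL in Regression and Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the exponential gap between discrete MDL and the Bayes mixture can be closed by adding models to the class and changing the prior. With arbitrary inputs it cannot. We give a class $\nu_1,\nu_2,\dots$ on which the Bayes mixture has cumulative Hellinger loss $O(\log i)$ when $\nu_i$ is true. For every larger class and every prior, MDL has loss at least $i^{1-o(1)}$ for infinitely many $i$. This holds for static and dynamic MDL in classification, and for Gaussian regression with light-tailed priors. For regression with arbitrary added densities and priors, we prove a lower bound of order $\sqrt i$. Finite classes behave differently. For $N$ Gaussian models, the loss can be reduced to $O(\log N)$, and the best loss attainable with code lengths at most $L$ is $N/L$ up to logarithmic factors.

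## 1. Introduction

Selecting one model is cheaper than averaging over all of them, and the minimum description length (MDL) principle is a standard way to select. How much predictive accuracy does this cost? Is the cost due to the method, or only to a badly chosen code?

Poland and Hutter [1] answered the first question for online regression and classification with a countable class. If the true model $\mu$ has prior weight $w_\mu$, then on every input sequence the cumulative Hellinger loss is at most $\ln w_\mu^{-1}$ for the Bayes mixture and at most $21w_\mu^{-1}$ for MDL. The order $w_\mu^{-1}$ is attained [2], even by Bernoulli classes [3], and it also governs approximate MDL [4]. In these examples, however, both the class and the prior are picked to make MDL fail. The advice drawn in [1] is to choose them with care.

We ask whether this advice can always be followed. We fix only the models that may be true. A designer may add any further models, such as committees, votes or smoothed versions, and may choose any prior. Then the inputs are chosen. As in [1], a model maps the current input to a distribution of the output. (If added models could read past outputs, one could add the Bayes mixture itself.)

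There are reasons to expect a positive answer. A slight departure from the model class repairs maximum likelihood prediction in exponential families [5]. Majority votes attain nearly optimal mistake bounds when the learner may select them freely [6]. Known negative results on penalization concern selection from a given dictionary [7] or stochastic convex optimization [8]. We know of no earlier lower bound on the cumulative loss of MDL that holds for all enlargements and all priors.

We will show that the answer is positive for finite Gaussian classes and negative for countable ones. The main idea is that a good loss bound forces the class to contain short substitutes for its models. A combinatorial argument, based on the minimal fragments of Park and Pham [9], passes these substitutes on to ever later models, until there are too few short codewords for them. Section 2 develops this for regression. Section 3 treats classification, where only one lemma needs a new proof and no condition on the prior remains. Section 4 concludes.

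## 2. Regression

**Setup.** The domain $\mathcal X$ consists of the finite strings over $\{0,\frac12,1\}$. We write $x^i$ for the $i$th symbol of $x$, with $x^i=\frac12$ beyond its end. Let $\phi$ be the standard normal density and $P_\sigma(y)=\phi(y-\sigma)$.

**Example 1.** Let $\nu_i(\cdot|x)=P_{x^i}$ and $\mathcal C_0=\{\nu_i:i\ge1\}$. The $i$th model predicts the $i$th feature, with Gaussian noise.

An *extension* of a class is a countable, uniformly bounded family $\mathcal C$ of models that contains it, together with weights $w_g>0$ such that $\sum_g w_g\le1$. Repetitions are allowed, and so are semi-densities, whose integral is less than one. The *complexity* of $g$ is $K(g)=\ln w_g^{-1}$. An extension is *Gaussian* if each member has the form
$$g(y|x)=e^{-v(x)}\phi(y-f(x)),\qquad v(x)\ge0. \tag{1}$$
It has *light tails* if $\sum_g w_g^\gamma<\infty$ for some $\gamma<1$. This condition of Barron and Cover [10] holds whenever the complexities are code lengths multiplied by a constant greater than one.

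**MDL Predictions.** In round $t$, static MDL predicts with the model $g_t$ that maximizes $w_g\prod_{s<t}g(y_s|x_s)$. Ties are broken by a fixed enumeration. For models (1) with $v=0$, this is penalized least squares. The loss is
$$h^2(P,Q)=2-2\int\sqrt{PQ},$$
the squared Hellinger distance after any missing mass has been placed on an extra output. We define
$$R_i=\sup\ \sum_{t\ge1}\mathbf E\,h^2\big(\nu_i(\cdot|x_t),\,g_t(\cdot|x_t)\big),$$
where $\nu_i$ generates the outputs. The supremum is over all *input rules*, which choose $x_t$ as a function of the past data. The setup of [1] admits such inputs.

On $\mathcal C_0$ itself, with $w_{\nu_i}\propto i^{-1-\varepsilon}$, the bounds of [1] are $O(\ln i)$ for the Bayes mixture and $O(i^{1+\varepsilon})$ for MDL.

**Loss Bounds.** Our main result for regression says that the exponent one cannot be lowered.

**Theorem 2.** *For every Gaussian extension of $\mathcal C_0$ with light tails and every $\alpha<1$, we have $R_i>i^\alpha$ for infinitely many $i$.*

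Without either assumption, the gap to the Bayes mixture is still exponential.

**Theorem 3.** *Every extension of $\mathcal C_0$ satisfies $\max_{i\le N}R_i\ge\sqrt N/400$ for all large $N$.*

A finite class can be repaired, at the price of long codes.

**Theorem 4.** *Let $N\ge2$.*

*(i) For every integer $k\ge1$, the class $\{\nu_1,\dots,\nu_N\}$ has a finite Gaussian extension with*
$$K(\nu_i)\le(k+2)\ln N\quad\text{and}\quad R_i\le5(1+N/k)\ln N\qquad(i\le N).$$
*The same holds for any $N$ regression functions with values in $[0,1]$ and standard Gaussian noise.*

*(ii) Every extension of $\{\nu_1,\dots,\nu_N\}$ with $K(\nu_i)\le L$ for all $i\le N$ satisfies*
$$\max_{i\le N}R_i\ge\frac1{60}\left\lfloor\frac{\lfloor N/3\rfloor}{4L+10}\right\rfloor.$$

Thus $k=N$ gives loss at most $10\ln N$. For $3\ln N\le L\le N/100$, the best loss is $N/L$ up to a factor $O(\ln^2N)$.

**Two Lemmas.** We first prepare the proof of Theorem 2. For a model (1) and $\sigma\in\{0,\frac12,1\}$, put
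$$\lambda_g(\sigma,x)=\int P_\sigma\ln\frac{P_\sigma}{g(\cdot|x)}=\tfrac12(f(x)-\sigma)^2+v(x).$$
Then $\lambda_{\nu_k}(x^k,x)=0$, and
$$h^2(P_\sigma,g(\cdot|x))\ge2\big(1-e^{-\lambda_g(\sigma,x)/4}\big)\ge\tfrac14\min\{1,\lambda_g(\sigma,x)\}. \tag{2}$$

Define $d(\sigma,\sigma)=0$ and $d(0,\frac12)=d(1,\frac12)=1$, and let $d(\sigma,\tau)=\infty$ in all other cases. The infinite values let us reuse the argument in Section 3. For a finite nonempty index set $S$, let
$$d_S(\sigma,x)=\frac1{|S|}\sum_{k\in S}d(\sigma,x^k).$$
We need two elementary properties:
$$\lambda_g(x^k,x)\le\delta\le\tfrac14\ \Longrightarrow\ \lambda_g(\sigma,x)\le\delta+d(\sigma,x^k)\ \text{ for all }\sigma, \tag{3}$$
$$\max\{\lambda_g(0,x),\lambda_g(1,x)\}\ge\tfrac18. \tag{4}$$
In the only nontrivial case of (3), we have $x^k=\frac12\ne\sigma$ and $\lambda_g(\sigma,x)\le2\delta+\frac14\le1$.

The first lemma says that if MDL has small loss, then a list of models that is accurate on average can be replaced by a single model of comparable complexity.

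**Lemma 5.** *Under the assumptions of Theorem 2, there is a constant $C$, depending only on the prior, with the following property. Let $R,\theta\ge1$, and let $I$ be a finite nonempty index set with $R_i\le R$ for $i\in I$. Let $Z$ be a finite set of pairs $z=(\sigma,x)$, and let $u:Z\to(0,1]$. Let $\bar\lambda$ be the average of $\lambda_g$ over a finite list of models of complexity at most $\theta$. Assume for every $z\in Z$ that*

*(a) the fraction of $i\in I$ with $x^i\ne\sigma$ is at most $u(z)/(100R)$, and is zero if $\sigma=\frac12$;*

*(b) $\bar\lambda(z)\le\theta u(z)/R$.*

*Then some $g\in\mathcal C$ has $K(g)\le C\theta$ and $\lambda_g\le u$ on $Z$.*

*Proof.* Run the following experiment. In round $t$, stop with *success* if the MDL estimator satisfies $\lambda_{g_t}\le u$ on $Z$. Otherwise take the first $z_t=(\sigma_t,x_t)\in Z$ that violates this, present $x_t$, and draw $y_t$ from $P_{\sigma_t}$. Stop with *failure* as soon as $U=\sum_tu(z_t)$ exceeds $32R$. The number of rounds is bounded, and $U\le33R$.

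Say that $i$ *dissents* in round $t$ if $x_t^i\ne\sigma_t$. The choice of $x_t$ is an input rule. On the event that $i$ never dissents, the experiment has the same law as the data generated by $\nu_i$ under this rule. If such a run fails, its loss is at least $U/4>8R$ by (2). By (a), at least half of $I$ never dissents in any given run. Averaging over $i\in I$ gives $R\ge4R\,\mathbf P(\text{failure})$. So failure has probability at most $\frac14$.

At the end of the experiment, put
$$\Lambda_g=\sum_t\ln\frac{P_{\sigma_t}(y_t)}{g(y_t|x_t)}.$$
Optional stopping gives $\mathbf Ee^{-\Lambda_g}\le1$ and $\mathbf E\Lambda_g=\mathbf E\sum_t\lambda_g(z_t)$. Since $\max(\Lambda,0)\le\Lambda+e^{-\Lambda}$, condition (b) bounds the list average of $\mathbf E\max(\Lambda_g,0)$ by $33\theta+1\le34\theta$. Hence, with probability at least $\frac34$, some member of the list has $\Lambda_g\le136\theta$. The final MDL estimator $g^*$ then satisfies
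$$K(g^*)+\Lambda_{g^*}\le137\theta.$$

Let $\Sigma=\sum_gw_g^\gamma$. With probability at least $\frac34$ we have $\sum_gw_g^\gamma e^{-\Lambda_g}\le4\Sigma$, and then $-\Lambda_{g^*}\le\gamma K(g^*)+\ln(4\Sigma)$. So with probability at least $\frac14$, the experiment succeeds and
$$(1-\gamma)K(g^*)\le137\theta+\ln(4\Sigma).\qquad\Box$$

The second lemma is combinatorial. Its proof is the minimal fragment argument of [9], applied simultaneously to all members contained in a random set.

**Lemma 6.** *Let $A$ be a finite set with $|A|\ge2$, and let $\mathcal F_1,\dots,\mathcal F_M$ be families of subsets of $A$. Put $l=\lceil\log_2|A|\rceil$ and $s=\log_2M+4$. There is a partition $A=V\cup W_0\cup W_1$ with $|V|\ge\lfloor|A|/(33l)\rfloor$ and the following property. For every $j$, every $S\in\mathcal F_j$ with $S\subseteq V$, and $b\in\{0,1\}$, some $S_b\in\mathcal F_j$ satisfies*
$$S_b\subseteq S\cup W_b\quad\text{and}\quad|S_b\cap S|\le s.$$

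*Proof.* Let $p=1/(1+32l)$. Independently put each element into $V$ with probability $p$, or into one of the $2l$ bins $W_{b,k}$ ($b\in\{0,1\}$, $1\le k\le l$) with probability $16p$ each. Let $W_b=\bigcup_kW_{b,k}$.

Fix $j$ and $b$, and put $a_k=2^{-k}|A|$. Let $\mathcal G_k$ consist of those sets $F\setminus(W_{b,1}\cup\dots\cup W_{b,k})$, $F\in\mathcal F_j$, that have size at most $a_k$. Thus $\mathcal G_0=\mathcal F_j$. Say that step $k$ *fails* if some $S\in\mathcal G_{k-1}$ with $S\subseteq V$ contains no member of $\mathcal G_k$.

Condition on $W_{b,1},\dots,W_{b,k-1}$, and write $W=W_{b,k}$. Suppose that $S$ witnesses failure. Among the $S'\in\mathcal G_{k-1}$ with $S'\subseteq S\cup W$, choose one for which $T=S'\setminus W$ is smallest. Then $T\subseteq S\subseteq V$, and so $|T|>a_k$.

The set $Y=W\cup T$ contains a member of $\mathcal G_{k-1}$, and by minimality every such member contains $T$. So a given $Y$ leaves at most $2^{a_{k-1}}$ possibilities for $T$. For each of them,
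$$\mathbf P(W=Y\setminus T,\ T\subseteq V)=16^{-|T|}\,\mathbf P(W=Y).$$
Summing over $Y$ and $T$ bounds the failure probability by $2^{a_{k-1}}16^{-a_k}=2^{-a_{k-1}}$.

Now sum over $j$, $b$ and the steps with $a_{k-1}>s$. The total is at most $2M\cdot2^{1-s}=\frac14$. Also $|V|\ge\lfloor p|A|\rfloor$ with probability at least $\frac12$. Choose an outcome in which $V$ is this large and none of these steps fails. Then every $S\in\mathcal F_j$ inside $V$ contains a member of some $\mathcal G_k$ with $a_k\le s$. The set $F$ from which this member arose is the required $S_b$. $\Box$

**Proof of Theorem 2.** Suppose that $R_i\le i^\alpha$ for all large $i$, where $0<\alpha<1$. We use only Lemmas 5 and 6, properties (3) and (4), and $\lambda_{\nu_1}(x^1,x)=0$.

Let $\Theta$ be an integer tending to infinity. All inputs below have length $2^\Theta$. A *cube* is a set of inputs obtained by fixing some coordinates and leaving the others free. For $a\ge1$, put
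$$A(a)=\{i:\Theta^a<i\le2\Theta^a\},\qquad R(a)=(2\Theta^a)^\alpha.$$
Call models *short* if their complexity is $O(\Theta)$. Implied constants may depend on the extension and on the fixed exponents below, but not on $\Theta$, $i$ or $S$. There are $e^{O(\Theta)}$ short models. Lemma 5 will be applied a bounded number of times in succession, so all models it produces are short.

Taking $I=\{i\}$, $\theta\ge\Theta$ and $u=m\beta$ in Lemma 5 gives the following.

$(*)$ *Let $i\in A(a)$ and $m=R(a)/\Theta$. Suppose that a list of short models satisfies $\bar\lambda(x^i,x)\le\beta(x)$ on a cube, where $0<\beta\le\infty$. Then one short model $g$ satisfies $\lambda_g(x^i,x)\le m\beta(x)$ at all points of the cube with $m\beta(x)\le1$.*

We will prove the next statement for every $a\ge1$, and then derive a contradiction from it.

$\mathsf S(a)$: *For every $E>0$ and all large $\Theta$, there are a cube $Q$ whose coordinates beyond $\Theta^a$ are free, and short models $g_i$ for $i\in A(a)$, such that $\lambda_{g_i}(x^i,x)\le\Theta^{-E}$ on $Q$.*

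*Step 1: $\mathsf S(1)$ holds.* Fix $x^1=\frac12$. The model $\nu_1$ is short, and $\lambda_{\nu_1}(x^i,x)\le1$ by (3). Each application of $(*)$ multiplies this bound by $m=2^\alpha\Theta^{\alpha-1}$. A bounded number of applications suffices.

*Step 2: $\mathsf S(a)$ implies $\mathsf S(a')$ for $a<a'<a/\alpha$.* Put
$$\kappa=\tfrac12(a-\alpha a'),\qquad n=\lceil\Theta^{a-\kappa}\rceil,\qquad m=R(a')/\Theta.$$
Then $m\le\Theta^a$ and $m\Theta/n=O(\Theta^{-\kappa})$. Given $E$, choose an integer $r$ with $r\kappa>a+E$. Let
$$\delta_0=\Theta^{-(r+1)a-E-1},\qquad\delta_j=m^j\delta_0,\qquad n_j=2^jn.$$
Note that $m\delta_j\le\Theta^{-E-1}$ for $j\le r$.

For $j=0,\dots,r$ we construct a cube $Q_j$, a set $V_j\subseteq A(a)$ of its free coordinates, and a number $\eta_j=O(\Theta^{-j\kappa})$. They will satisfy $|V_j|=\Theta^{a-o(1)}$ and the following invariant.

> For every $i\in A(a')$ and every $S\subseteq V_j$ of size $n_j$, some list of short models satisfies
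> $$\bar\lambda(x^i,x)\le\delta_j+\eta_j\,d_S(x^i,x)\qquad(x\in Q_j). \tag{5}$$

For $j=0$, take $Q_0$ and the models $g_k$ from $\mathsf S(a)$ with accuracy $\delta_0$. Let $V_0=A(a)$ and $\eta_0=1$. By (3), the list $(g_k)_{k\in S}$ satisfies (5).

Assume the invariant for some $j<r$. By $(*)$, each pair $(i,S)$ has a short model $g(i,S)$ with
$$\lambda_{g(i,S)}(x^i,x)\le m\delta_j+m\eta_j\,d_S(x^i,x) \tag{6}$$
at all $x\in Q_j$ where the right side is at most one.

Apply Lemma 6 to the ground set $V_j$ and the families $\{S:g(i,S)=g\}$, indexed by $i\in A(a')$ and short $g$. There are $e^{O(\Theta)}$ families, so $s=O(\Theta)$. Write the resulting partition as $V_{j+1}\cup W_0\cup W_1$. Obtain $Q_{j+1}$ from $Q_j$ by fixing the coordinates in $W_b$ to $b$, for $b=0,1$.

Fix $i$, and let $S\subseteq V_{j+1}$ have size $n_j$. Lemma 6 provides sets $S_0,S_1$ with $g(i,S_0)=g(i,S_1)=g(i,S)$. Define the *core* of $S$ as $T(S)=(S_0\cup S_1)\cap S$. It has at most $2s$ elements. We claim that for $x\in Q_{j+1}$ with $d_S(x^i,x)<\infty$,
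$$\lambda_{g(i,S)}(x^i,x)\le m\delta_j+\frac{m\eta_j}{n_j}\sum_{k\in T(S)}d(x^i,x^k). \tag{7}$$
The right side is at most $m\delta_j+2sm\eta_j/n=o(1)$, so the proviso in (6) will be met. If $x^i=b\in\{0,1\}$, apply (6) to $S_b$. The coordinates in $W_b$ contribute zero, and the other coordinates of $S_b$ lie in $T(S)$. If $x^i=\frac12$, then finiteness forces $d_S(x^i,x)=0$, and we apply (6) to $S$. This proves (7).

Now let $S'\subseteq V_{j+1}$ have size $2n_j$, and put $q=\lceil n_j/(2s)\rceil$. Choose successively $q$ subsets of $S'$ of size $n_j$, each avoiding the cores of the earlier ones. This is possible because $2s(q-1)<n_j$. The $q$ cores are disjoint. Averaging (7) over the corresponding $q$ models gives
$$\bar\lambda(x^i,x)\le m\delta_j+\frac{2m\eta_j}{q}\,d_{S'}(x^i,x)\qquad(x\in Q_{j+1}),$$
where there is nothing to prove if $d_{S'}=\infty$. So the invariant holds for $j+1$ with
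$$\eta_{j+1}=\frac{4ms}{n}\,\eta_j=O(\Theta^{-\kappa})\,\eta_j.$$

Finally, fix all coordinates in $V_r$ to $\frac12$. Since $|V_r|=\Theta^{a-o(1)}$, it contains a set $S$ of size $n_r$, and now $d_S\le1$ everywhere. By (5) and $(*)$, every $i\in A(a')$ has a short model $g_i$ with
$$\lambda_{g_i}(x^i,x)\le m(\delta_r+\eta_r)\le\Theta^{-E}$$
on this cube. Only coordinates up to $2\Theta^a<\Theta^{a'}$ have been fixed. This proves $\mathsf S(a')$.

*Step 3: the contradiction.* Finitely many uses of Step 2 give $\mathsf S(a)$ for $a=2/(1-\alpha)$. Take its cube $Q$ with $E=a$. Put $A=A(a)$, $R=R(a)$ and $n=\lfloor|A|/(33\lceil\log_2|A|\rceil)\rfloor$.

For each $S\subseteq A$ of size $n$, apply Lemma 5 with $I=S$, the list $(g_k)_{k\in S}$, and
$$u(b,x)=100R\big(\Theta^{-a}+d_S(b,x)\big).$$
Here $Z$ consists of the pairs $(b,x)\in\{0,1\}\times Q$ with $u(b,x)\le1$. Condition (a) follows from the definition of $d_S$, and (b) from (3). We obtain a short model $g(S)$ with $\lambda_{g(S)}\le u$ on $Z$.

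Apply Lemma 6 to the families $\{S:g(S)=g\}$, so that again $s=O(\Theta)$. Choose $S\subseteq V$ of size $n$. Choose $x\in Q$ equal to $0$ on $W_0$, to $1$ on $W_1$, and to $\frac12$ on $V$. For both $b=0$ and $b=1$ we have $g(S_b)=g(S)$ and $d_{S_b}(b,x)\le s/n$. Hence
$$\lambda_{g(S)}(b,x)\le100R\big(\Theta^{-a}+s/n\big)=O(\Theta^{-1}\ln\Theta)\qquad(b=0,1).$$
This contradicts (4). $\Box$

**Proof of Theorems 3 and 4(ii).** The argument is a weighted form of Angluin's approximate fingerprints [11]. A related trade-off between memory and regret appears in [12]. We use an inequality of Talagrand's type [13], and include its proof.

Let $\mathcal B$ be a nonempty family of subsets of $\{1,\dots,N\}$, and let $V$ contain each element independently with probability $\frac13$. Then
$$\mathbf E\,2^{\min_{B\in\mathcal B}|V\setminus B|}\le2^N/|\mathcal B|. \tag{8}$$
We may assume that $\mathcal B$ is closed under subsets. The case $N=0$ is trivial. For $N\ge1$, let the sections of $\mathcal B$ without and with the element $N$ have densities $\beta$ and $r\beta$, where $r\le1$. By induction, the left side of (8) is at most
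$$\frac1\beta\Big(\frac23+\frac13\min\{2,1/r\}\Big)\le\frac2{(1+r)\beta}.$$
The inequality is clear for $r\le\frac12$, and otherwise reduces to $(2r-1)(r-1)\le0$. This proves (8).

For $B\subseteq\{1,\dots,N\}$ and $b\in\{0,1\}$, let $x_{B,b}\in\{0,1\}^N$ equal $b$ exactly on $B$. Call $B$ *bad* for $g$ if $h^2(P_b,g(\cdot|x_{B,b}))\ge\frac1{20}$ for some $b$. We have $x_{B,0}=x_{B^c,1}$ and $h^2(P_0,P_1)>\frac15$. By the triangle inequality for $h$, either $B$ or $B^c$ is bad. So at least half of all sets are bad.

Let $D_g$ be the least value of $|V\setminus B|$ over the sets $B$ that are bad for $g$. By (8) and Markov's inequality, we can fix $V$ with
$$|V|\ge\lfloor N/3\rfloor\quad\text{and}\quad\sum_gw_g2^{D_g}\le8.$$

Run an experiment of $T$ rounds. In round $t$, take a bad set $B$ attaining $D_{g_t}$, together with its witness $b$. Present $x_{B,b}$ and draw $y_t$ from $P_b$. The loss relative to $P_b$ is at least $\frac1{20}$, and exactly $D_{g_t}$ members of $V$ dissent.

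Let $\Lambda_g$ be the running log-likelihood ratio, defined as in Lemma 5. The process $\sum_gw_g2^{D_g}e^{-\Lambda_g}$ is a nonnegative supermartingale. By Ville's inequality, it never exceeds $32$ with probability at least $\frac34$. On this event, for any $\Phi\ge0$,
$$\min_g\big(K(g)+\Lambda_g\big)\le\Phi\ \text{ before round }t\quad\Longrightarrow\quad D_{g_t}\le2\Phi+5. \tag{9}$$

For Theorem 4(ii), let $T=\lfloor|V|/(4L+10)\rfloor$. As long as some $i\in V$ has never dissented, $\Lambda_{\nu_i}=0$, and (9) applies with $\Phi=L$. By induction, at most $T(2L+5)\le|V|/2$ members of $V$ ever dissent. Averaging over $i\in V$ as in Lemma 5 gives $\max_iR_i\ge\frac34\cdot\frac12\cdot\frac T{20}\ge\frac T{60}$.

For Theorem 3, let $T=\lfloor\sqrt N/4\rfloor$. The increments of $\Lambda_{\nu_1}$ have conditional mean at most $\frac12$ and conditional variance at most one. By Kolmogorov's maximal inequality, with probability at least $\frac34$ we have throughout
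$$K(\nu_1)+\Lambda_{\nu_1}\le K(\nu_1)+T/2+2\sqrt T\le T,$$
provided $N$ is large. So with probability at least $\frac12$, at most $T(2T+5)\le|V|/2$ members of $V$ ever dissent. This gives $\max_{i\le N}R_i\ge T/80\ge\sqrt N/400$. $\Box$

**Proof of Theorem 4(i).** Let $f_1,\dots,f_N$ be the regression functions. For each vector $\mathbf n=(n_1,\dots,n_N)$ of nonnegative integers with sum $k$, include the *committee*
$$g_{\mathbf n}=\prod_j\nu_j^{n_j/k},\qquad\text{with weight proportional to }\binom{k}{n_1,\dots,n_N}^{2/k}.$$
It has the form (1), where $f$ is the mean of the $f_j$ over the committee and $v$ is half their variance. The original models are the unanimous committees. There are at most $N^k$ committees, and their unnormalized weights lie in $[1,N^2]$. Hence $K(\nu_i)\le(k+2)\ln N$.

Let $\mathcal L_j$ be the likelihood of the past data under $\nu_j$. Let $p_j\propto\sqrt{\mathcal L_j}$ be the tempered posterior (compare [14]). MDL maximizes $\binom k{n_1,\dots,n_N}\prod_jp_j^{n_j}$, so it selects a mode of a multinomial distribution. Moving one seat from $j$ to $j'$ cannot increase this probability, which gives $n_jp_{j'}\le(n_{j'}+1)p_j$. Summing over $j'$ yields the classical bound
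$$n_j\le(k+N)p_j.$$

Let $\nu_i$ be true, and put $\Delta_j=\frac12(f_j(x_t)-f_i(x_t))^2\le\frac12$. The Hellinger loss is bounded by the Kullback–Leibler divergence, so the loss in round $t$ is at most
$$\sum_j\frac{n_j}k\Delta_j\le\Big(1+\frac Nk\Big)\sum_jp_j\Delta_j.$$
The potential $\ln\sum_j\sqrt{\mathcal L_j/\mathcal L_i}$ starts at $\ln N$ and is never negative. By Jensen's inequality, its conditional expected increment is at most
$$\ln\sum_jp_je^{-\Delta_j/4}\le-\tfrac15\sum_jp_j\Delta_j.$$
Summing over $t$ proves the bound on $R_i$. $\Box$

## 3. Classification

In classification we can make the outputs deterministic in the rounds that matter. This removes the condition on the prior, and fixed input sequences suffice.

Let $\mathcal Y\supseteq\{0,1\}$ be a finite set of labels. Now let $P_\sigma$ be the Bernoulli distribution with parameter $\sigma$, and define $\mathcal C_0$ as in Example 1. An extension may contain arbitrary maps from $\mathcal X$ to probability distributions on $\mathcal Y$. Besides static MDL, we consider the *dynamic* predictor of [1],
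$$\varrho(y|x_{1:t},y_{<t})=\frac{\max_gw_g\,g(y_{<t}|x_{<t})\,g(y|x_t)}{\max_gw_g\,g(y_{<t}|x_{<t})},$$
and its normalization. The loss of a prediction $\psi$ is $\sum_y\big(\sqrt{\nu_i(y|x_t)}-\sqrt{\psi(y)}\big)^2$. The supremum in $R_i$ is now taken only over fixed input sequences.

**Theorem 7.** *Take any extension of $\mathcal C_0$, with any prior, and any of the three MDL predictors. For every $\alpha<1$, we have $R_i>i^\alpha$ for infinitely many $i$.*

The prefix Kolmogorov complexity of $\nu_i$ is at most $(1+o(1))\log_2i$, so we obtain the following.

**Corollary 8.** *Take the class of all computable classification models, with weights $2^{-k(\mu)}$, where $k$ is prefix Kolmogorov complexity. For every $\alpha<1$, there are infinitely many $\mu$ for which MDL has loss greater than $2^{\alpha k(\mu)}$ on some input sequence. The loss of the Bayes mixture is at most $k(\mu)\ln2$.*

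*Proof of Theorem 7.* For $b\in\{0,1\}$, put $\lambda_g(b,x)=-\ln g(b|x)$. Put $\lambda_g(\frac12,x)=0$ if $g(\cdot|x)=P_{1/2}$, and $\lambda_g(\frac12,x)=\infty$ otherwise. Then $\lambda_{\nu_k}(x^k,x)=0$, and (3) and (4) hold because $\frac18<\ln2<1$. The proof of Theorem 2 therefore applies once Lemma 5 is established. We prove it with $C=5$.

First consider a round in which the true label is $b$ with certainty. Let $\epsilon=1-g_t(b|x_t)$. The dynamic predictor satisfies $\varrho(y|\cdot)\ge g_t(y|x_t)$ for all $y$, and $\varrho(b|\cdot)\le1$. So each of the three predictors gives the wrong labels total mass at least $\epsilon/(1+\epsilon)$. Its loss is therefore at least
$$\epsilon/2\ge\tfrac14\min\{1,\lambda_{g_t}(b,x_t)\}. \tag{10}$$

Call $x$ a *coin input* if $(\frac12,x)\in Z$. Let $\mathcal C'$ consist of the models that equal $P_{1/2}$ on all coin inputs. By (a) and (b), it contains the given list and all $\nu_i$ with $i\in I$.

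Construct a deterministic sequence as follows. Let $g_t$ be the first minimizer in $\mathcal C'$ of $K(g)+\sum_{s<t}\lambda_g(z_s)$. Stop if $\lambda_{g_t}\le u$ on $Z$. Otherwise choose a violating pair $z_t=(\sigma_t,x_t)$. Necessarily $\sigma_t\in\{0,1\}$.

Put $U_t=\sum_{s\le t}u(z_s)$. While $U_{t-1}\le4R$, condition (b) bounds the minimum, and hence $K(g_t)$, by $5\theta$. Since $u$ is bounded away from zero, it suffices to show that $U_t$ never exceeds $4R$.

Suppose it first does so at time $T$. Then $U_T\le5R$, so by (a) some $i\in I$ has $x_t^i=\sigma_t$ for all $t\le T$. Let $\nu_i$ be true. Present every coin input $n$ times, and then present $x_1,\dots,x_T$.

Let $X_g$ be the likelihood ratio of $g$ to $\nu_i$ on the first part of this sequence. For $g\in\mathcal C'$ we have $X_g=1$. For every other $g$, we have $\mathbf EX_g\le1$, and $\mathbf E\sqrt{X_g}\to0$ as $n\to\infty$. Markov's inequality and dominated convergence give
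$$\mathbf P\big(\exists g\notin\mathcal C':w_gX_g\ge e^{-5\theta}\big)\le\sum_{g\notin\mathcal C'}\min\Big\{e^{5\theta}w_g,\ \sqrt{e^{5\theta}w_g}\;\mathbf E\sqrt{X_g}\Big\}\longrightarrow0.$$

In the second part, the outputs are $\sigma_1,\dots,\sigma_T$ with certainty, so no likelihood ratio can increase. With probability tending to one, the MDL estimators in this part are therefore exactly $g_1,\dots,g_T$. By (10), $R_i\ge U_T/4>R$, a contradiction. $\Box$

## 4. Discussion and Conclusions

The exponential bound of [1] was known to be sharp for unfavorable classes and priors. We have shown that for some sets of candidate models, every class and every prior is unfavorable. In classification, the best a designer can achieve has the same exponent as MDL on the original class. The reason is that one code must serve all input sequences, and there are too few short codewords for the committees that these sequences require.

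Theorem 4 shows why the countable case is different. For $N$ models, large committees recover the loss of the Bayes mixture up to a constant factor, but some original model must then have code length of order at least $N/\ln N$. In a finite class, MDL is unaffected by a large constant common to all code lengths. In an infinite class, the earlier models keep their fixed codewords and compete with all later ones.

Some questions remain open. For regression with non-Gaussian added models, or with priors that lack light tails, we have only placed the exponent between $\frac12$ and $1$. Our regression lower bounds use inputs that depend on past outputs, and the repair in Theorem 4 uses semi-densities. Finally, we do not know whether $i^{1-o(1)}$ can be sharpened to $i$ divided by a power of $\ln i$.

## References

[1] J. Poland and M. Hutter. Strong asymptotic assertions for discrete MDL in regression and classification. Technical report IDSIA-02-05, 2005.

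[2] J. Poland and M. Hutter. Asymptotics of discrete MDL for online prediction. *IEEE Trans. Inform. Theory* 51:3780–3795, 2005.

[3] J. Poland and M. Hutter. MDL convergence speed for Bernoulli sequences. *Statistics and Computing* 16:161–175, 2006.

[4] Q. Li, X. Mao, S.-H. Teng and G. Yang. Prediction under imperfect compression: a theory of approximate MDL. arXiv:2606.04834, 2026.

[5] W. Kotłowski, P. Grünwald and S. de Rooij. Following the flattened leader. *COLT*, 2010.

[6] S. Hanneke, R. Livni and S. Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. *COLT*, 2021.

[7] G. Lecué. Suboptimality of penalized empirical risk minimization in classification. *COLT*, 2007.

[8] S. Kale, A. Sekhari and K. Sridharan. SGD: the role of implicit regularization, batch-size and multiple epochs. *NeurIPS*, 2021.

[9] J. Park and H. T. Pham. A proof of the Kahn–Kalai conjecture. *J. Amer. Math. Soc.* 37:235–243, 2024.

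[10] A. R. Barron and T. M. Cover. Minimum complexity density estimation. *IEEE Trans. Inform. Theory* 37:1034–1054, 1991.

[11] D. Angluin. Negative results for equivalence queries. *Machine Learning* 5:121–150, 1990.

[12] D. P. Woodruff, F. Zhang and S. Zhou. Streaming algorithms for learning with experts: deterministic versus robust. arXiv:2303.01709, 2023.

[13] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* 81:73–205, 1995.

[14] T. Zhang. From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.* 34:2180–2210, 2006.
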